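# The Shape of Forgetting: Which Data-Amount Curves Can Convex Continual Learning Produce?

Claude

*Autonomous unpublished manuscript*

## Abstract

Forgetting in online continual learning depends on the number $n$ of samples per task. Existing convex theory bounds the height of this curve but does not say which shapes it can take. We determine the possible shapes for single-pass Shuffle SGD with stepsize $\gamma$ on $L$-smooth losses, allowing any number of tasks and any dimension. For realizable least squares, the mean final model can follow a curve in $n$ exactly when a Pick matrix is positive semidefinite. For noiseless convex tasks, the exact condition is a bound on the Dirichlet energy of the curve. For realizable convex tasks with sampling noise, the attainable set is, up to absolute constants, the sum of that energy ball and a Hölder-$\frac12$ ball of radius $\sqrt{\gamma L}$. Consequently, for realizable tasks and $\gamma L\le 1/10$, the largest number of $\varepsilon$-swings of the expected forgetting while $n$ doubles is $\Theta(\log\frac1\varepsilon)$, $\Theta(\frac1\varepsilon)$ and $\Theta(\frac1\varepsilon+\frac{\gamma L}{\varepsilon^2})$ in the three cases.

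## 1 Introduction

An online continual learner meets its tasks one after another and uses each sample once. Giving it more samples per task lets it fit each new task better, but also gives it more updates with which to overwrite the old ones. The net effect is recorded by the curve of forgetting against the per-task data amount $n$.

The closest work to ours is Cao, Cheng and Shen (2026), who bound this curve from above for single-pass Shuffle SGD on convex tasks. Their strongly convex bound has a part that decreases in $n$ and a part that increases, and they compare its trends with those of neural networks. An upper bound, however, need not resemble the curve beneath it. This raises a question that comes before any such comparison: **which curves can a convex learner produce at all?**

One might expect that every curve is possible. Passing from $n$ to $n+1$ inserts an update into each of arbitrarily many tasks, and these changes could accumulate. We show that they obey constraints that do not weaken with the number of tasks, and that there are essentially no other constraints.

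The answer depends on the objective class. (1) *Noiseless convex tasks:* the final model has bounded Dirichlet energy as a function of $n$, and this condition is exact, also for conflicting tasks. (2) *Least squares:* the mean final model is a bounded analytic function of $n$, and Pick's interpolation condition is exact. (3) *Convex tasks with sampling noise:* the expected forgetting can be as rough as a Weierstrass function with Hölder exponent $\frac12$, but no rougher.

We make three contributions. We prove comparison inequalities between learners that receive different amounts of data. We give a converse construction that builds a task stream from prescribed outcomes. We combine the two to characterize the attainable curves and to count, up to constants, how often more data can switch between helping and hurting.

## 2 Related work

**Theoretical analysis of forgetting.** For linear regression, Evron et al. (2022) study worst-case forgetting, Lin et al. (2023) compute it for Gaussian features, and Ding et al. (2024) bound it for SGD. Schliserman and Koren (2026) obtain rates for realizable tasks in random order. Zheng et al. (2026) use algorithmic stability to bound forgetting in terms of sample size and training length. These works estimate the size of forgetting or compute it in a particular model.

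**Shapes of learning curves.** Greenbaum, Pták and Strakoš (1996) show that GMRES can have any nonincreasing convergence curve. Chen et al. (2021) design generalization curves as a function of dimension. Barzilai, Shamir and Zamani (2025) determine the stepsizes for which the loss curve of gradient descent on one smooth convex function must be convex. Our question is in the same spirit, but changing $n$ restarts the whole task sequence, so our curves are not optimization trajectories.

**Comparison with prior analyses.** For one task, our energy bound is a discrete form of a classical gradient-flow estimate (Brézis, 1973). Comparing two runs with different step counts goes back at least to Kobayashi (1975), and coupling SGD runs through shared samples follows Hardt, Recht and Singer (2016).

On the constructive side, Goujon (2026) realizes nonexpansive maps of finite sets by chains of proximal steps of piecewise-linear convex functions, turning through extra dimensions; see also Murari, Furuya and Schönlieb (2026). This is essentially the case $n_a=1$, $c_a=0$ of our Lemma 3. Our learners move at different speeds on the same tasks, which lets them separate. The proof uses the motion in Bezdek and Connelly (2002) and the control-theoretic device of small fast rotations (Brockett, 1982). We know of no earlier characterization of the dependence on $n$ for task streams.

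## 3 Preliminaries

**Problem Setting.** A *stream* consists of distributions $\mathcal D_1,\dots,\mathcal D_T$ and a loss $\ell(w;z)$ with $w\in\mathbb R^d$. The risk of task $t$ is $f_t(w)=\mathbb E_{z\sim\mathcal D_t}\ell(w;z)$.

**Assumption 3.1.** Every $\ell(\cdot;z)$ is nonnegative, convex and $L$-smooth. Every $f_t$ is finite and has a minimizer. The stepsize satisfies $\eta:=\gamma L\in(0,1]$.

We fix $\gamma$ and $L$ throughout. After translation and scaling, a chosen reference model is the origin and the initialization has $\|w_0\|=1$. The *conflict* of a stream is $\Gamma=\sum_t f_t(0)$. A stream is

- *realizable* if $\Gamma=0$;
- *noiseless* if each $\mathcal D_t$ is a point mass;
- *least squares* if $\ell(w;z)=\frac12w^\top H_zw$ with $0\preceq H_z\preceq LI$, which includes realizable linear regression centered at a common solution.

**Learning Procedure.** On each task, the learner draws $n$ independent samples and makes one pass of Shuffle SGD. In law, this is $n$ SGD steps on fresh samples. On a noiseless stream it is $n$ steps of gradient descent. We write $w_t(n)$ for the model after task $t$. Expectations cover both samples and permutations.

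**Performance Evaluation.** We use the parameter-distance forgetting of Cao et al. and its counterpart in loss:
$$F_T(n)=\frac1{T-1}\sum_{i<T}\big(\|w_T(n)-w_i^*\|^2-\|w_i(n)-w_i^*\|^2\big),$$
$$G_T(n)=\frac1{T-1}\sum_{i<T}\mathbb E\big[f_i(w_T(n))-f_i(w_i(n))\big].$$
Here $w_i^*$ is the minimizer of $f_i$ nearest to $w_0$. On a realizable stream it has norm at most $1$, and it almost surely minimizes the empirical objective for every $n$.

**Attainable Curves.** A *curve* is a map $v:\{1,\dots,N\}\to\mathbb R^k$. We take $w_0\in\mathbb R^k$ and embed $\mathbb R^k$ in larger spaces by appending zeros. A curve is *attainable* by a class of streams if, for every $\varepsilon>0$, some stream in the class satisfies $\|\mathbb Ew_T(n)-v(n)\|\le\varepsilon$ for all $n\le N$. All our constructions achieve the stronger conclusion that $\mathbb E\|w_T(n)-v(n)\|^2$ is arbitrarily small.

## 4 Theoretical Results

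We start from standard facts about one gradient step (Nesterov, 2018, Theorem 2.1.5; Hardt et al., 2016).

**Proposition 1.** *Let $h\ge0$ be convex and $L$-smooth, let $g=\nabla h(y)$, and let $y^+=y-\gamma g$. The map $y\mapsto y^+$ is nonexpansive, $\|g\|^2\le2Lh(y)$, and $h(y^+)\le h(y)-\frac\gamma2\|g\|^2$. For every $x$,*
$$\|y^+-x\|^2\le\|y-x\|^2+2\gamma\big(h(x)-h(y^+)\big),\tag{1}$$
$$\|y^+-x\|^2\le\|y-x\|^2+2\gamma\big(h(x)-(1-\eta)h(y)\big).\tag{2}$$
*If $h(0)=0$, then $\|y^+\|^2\le\|y\|^2-2\gamma h(y)$.*

Inequalities (1) and (2) follow by expanding the square and using convexity and the two bounds on $\|g\|^2$. The last claim uses $\langle g,y\rangle\ge h(y)+\|g\|^2/(2L)$.

The next two lemmas compare learners with different data amounts. Let $C(n)=\sum_t f_t(w_t(n))$ be the total loss measured immediately after each task.

**Lemma 1.** *On every noiseless stream,*
$$\|w_T(n+1)-w_T(n)\|^2\le2\gamma\big(C(n)-C(n+1)\big),\tag{3}$$
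$$\|w_T(n)\|^2+2\gamma nC(n)\le1+2\gamma n\Gamma.\tag{4}$$

For general streams, let $W(n,m)$ be the 2-Wasserstein distance between the laws of $w_T(n)$ and $w_T(m)$.

**Lemma 2.** *For every stream there are numbers $a_n\ge0$ such that, for all $n<m$,*
$$W(n,m)^2\le(m-n)\min\big\{a_n,\ (1+\eta^2)a_n-(1-\eta)a_m\big\}.\tag{5}$$
*They satisfy $(1-\eta)a_n\le1/n+2\gamma\Gamma$. On realizable streams, $a_n\le1/n$.*

The third lemma shows that inequalities of the form (3) and (4) are the only obstruction to steering many learners with one stream.

**Lemma 3.** *For $a$ in a finite set, let $n_a\ge1$ be integers, $x_a,y_a\in\mathbb R^k$ and $c_a\ge0$. Let $c_*\ge0$. Suppose that, for all $a,b$,*
$$\|y_a-y_b\|^2\le\|x_a-x_b\|^2+(n_b-n_a)(c_a-c_b),\tag{6}$$
$$\|y_a\|^2\le\|x_a\|^2+n_a(c_*-c_a).\tag{7}$$
*For every $\varepsilon>0$ there is a noiseless stream with $2\gamma\Gamma\le c_*$ on which, for each $a$, the learner that starts at $x_a$ and takes $n_a$ steps per task ends within $\varepsilon$ of $y_a$.*

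To state the main results, define two norms on curves, with $v(0):=0$:
$$\|v\|_{\mathcal E}^2=\max_{1\le n\le N}\Big\{\|v(n)\|^2+n\sum_{m=n}^{N-1}\|v(m+1)-v(m)\|^2\Big\},$$
$$\|v\|_{\mathcal H}^2=\max_{0\le n<m\le N}\frac m{m-n}\|v(m)-v(n)\|^2.$$
Let $\mathcal E$ and $\mathcal H$ be their unit balls, for vector or scalar curves. The first controls Dirichlet energy. The second imposes Hölder continuity with exponent $\frac12$ in $\log n$.

**Theorem 1 (noiseless convex tasks).** *Let $\Gamma_0\ge0$. A curve $v$ is attainable by noiseless streams with $\Gamma\le\Gamma_0$ if and only if*
$$\|v(n)\|^2+n\sum_{m=n}^{N-1}\|v(m+1)-v(m)\|^2\le1+2\gamma n\Gamma_0\quad\text{for all }n\le N.\tag{8}$$
*In particular, realizable noiseless streams attain exactly $\mathcal E$.*

**Theorem 2 (least squares).** *A curve $v$ is attainable by least-squares streams if and only if*
$$P=\left[\frac{1-\langle v(n),v(m)\rangle}{n+m}\right]_{n,m=1}^N\succeq0.\tag{9}$$
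*Noiseless least-squares streams already attain all these curves.*

By Pick's theorem (see Agler and McCarthy, 2002), a real scalar curve satisfies (9) if and only if it is the restriction of a holomorphic function of modulus at most $1$ on $\operatorname{Re}\zeta>0$.

**Theorem 3 (sampling noise).** *The set $\mathcal S$ of curves attainable by realizable streams satisfies*
$$\tfrac1{32}\big(\mathcal E+\sqrt\eta\,\mathcal H\big)\ \subseteq\ \mathcal S\ \subseteq\ 13\big(\mathcal E+\sqrt\eta\,\mathcal H\big).$$

These descriptions transfer from the model to its forgetting.

**Corollary 1.** *Let $r:\{1,\dots,N\}\to[0,\infty)$. The curve $\frac L2r^2$ is a limit of curves $G_T$ of realizable noiseless streams with $T\to\infty$ if and only if $r\in\mathcal E$. For general realizable streams, $r\in13(\mathcal E+\sqrt\eta\mathcal H)$ is necessary and $r\in\frac1{32}(\mathcal E+\sqrt\eta\mathcal H)$ is sufficient.*

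Finally, say that a stream has $K$ *swings of size $\varepsilon$* if there are integers $N\le n_0<\dots<n_K\le2N$ such that the $K$ successive increments of $\mathbb EF_T(n_j)$ alternate in sign and have absolute value at least $\varepsilon$.

**Theorem 4.** *For $\varepsilon$ below an absolute constant, the largest number of swings of size $\varepsilon$, over all $N$, $T$, $d$ and all realizable streams in the class, is as follows. The implied constants are absolute.*

| Class of streams | Largest number of swings |
|---|---|
| Least squares, noiseless or with $\gamma L\le1/10$ | $\Theta(\log(1/\varepsilon))$ |
| Convex, noiseless | $\Theta(1/\varepsilon)$ |
| Convex | $\Theta(1/\varepsilon+\gamma L/\varepsilon^2)$ |

All proofs are in the appendix.

## 5 Theoretical Interpretations

### 5.1 The impact of doubling the data

On realizable streams, $G_T$ never exceeds $L/2$. The curve $r(m)=(m-n)_+/n$ for $m\le2n$ belongs to $\mathcal E$, because $(m-n)^2+m(2n-m)=n^2$. So forgetting can be arbitrarily close to zero for all data amounts up to $n$, and arbitrarily close to its maximum at $2n$.

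No factor smaller than two suffices, even with noise. Lemma 2 and the proof of Corollary 1 give $|r(m)-r(n)|^2\le(m-n)/n$ for every limit curve. Least squares is more rigid. By (9), if the mean final model is the common solution at $n$, then it is within $(m-n)/(m+n)$ of that solution at $m$. After doubling, this distance is at most $1/3$.

### 5.2 The impact of sampling noise

One might expect averaging over samples to smooth the curve. Theorem 3 shows that it can make the curve rougher. For example, a fixed multiple of
$$\sqrt\eta\sum_{j\ge0}2^{-j/2}\cos(2^j\log n)$$
is attainable for every $N$.

The mechanism has two steps. Noise first places the learners with data amounts $n<m$ at distance of order $\sqrt{\eta(m-n)/m}$, in random directions. Later convex tasks convert this random separation into a prescribed deterministic one. By Theorem 2, least-squares tasks cannot perform the conversion.

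### 5.3 The impact on empirical comparisons

Every curve belongs to $\mathcal E$ after scaling down. Hence every finite pattern of increases and decreases in forgetting occurs for convex tasks, at every admissible stepsize. Agreement in trend alone is therefore weak evidence for a convex explanation.

Strong convexity by itself does not change this. In a constructed stream, replace the loss on task $t$ by $(1-\mu/L)\ell+\frac\mu2\|w-w_t^*\|^2$. Then $w_t^*$ is the unique optimum of every sample loss of that task, and $\mathbb EF_T(n)$ changes by $o(1)$ as $\mu\to0$, for $n\le N$. Swings thus occur with zero variance at the optimum, where the bound of Cao et al. decreases in $n$.

Lemma 1 does give a qualitative prediction. On a noiseless convex stream, the total just-learned loss $C(n)$ cannot increase with $n$, however much the tasks conflict. The analogous average accuracy is $\mathrm{ACC}-\frac{T-1}T\mathrm{BWT}$, computed from final accuracy and backward transfer. For PMNIST, Table 2 of Cao et al. gives $70.0$, $74.8$ and $70.9$ at $n=1500$, $2500$ and $5000$, which is not monotone. This contradicts nothing here, since those are accuracies of networks trained with noise and momentum. It does point to a quantity on which such comparisons can be informative.

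## 6 Conclusion

We characterized how the outcome of convex continual learning can depend on the per-task data amount. The characterization is exact for least squares and for noiseless tasks, and holds up to constants for realizable tasks with sampling noise. The three classes give analytic, finite-energy and Hölder curves, so the regularity seen in linear models does not extend to convex ones. An exact description of $\mathcal S$, and a description for fixed $T$ or $d$, remain open.

## References

- J. Agler and J. McCarthy (2002). *Pick Interpolation and Hilbert Function Spaces.* AMS.
- G. Barzilai, O. Shamir and M. Zamani (2025). Are convex optimization curves convex? arXiv:2503.10138.
- K. Bezdek and R. Connelly (2002). Pushing disks apart: the Kneser–Poulsen conjecture in the plane. *J. Reine Angew. Math.* 553.
- H. Brézis (1973). *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland.
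- R. Brockett (1982). Control theory and singular Riemannian geometry. In *New Directions in Applied Mathematics.* Springer.
- R. Cao, Y. Cheng and L. Shen (2026). Formalizing forgetting: theory of forgetting for online continual learning. arXiv:2610.14787.
- L. Chen, Y. Min, M. Belkin and A. Karbasi (2021). Multiple descent: design your own generalization curve. *NeurIPS.*
- M. Ding, K. Ji, D. Wang and J. Xu (2024). Understanding forgetting in continual learning with linear regression. *ICML.*
- I. Evron, E. Moroshko, R. Ward, N. Srebro and D. Soudry (2022). How catastrophic can catastrophic forgetting be in linear regression? *COLT.*
- A. Goujon (2026). Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762.
- A. Greenbaum, V. Pták and Z. Strakoš (1996). Any nonincreasing convergence curve is possible for GMRES. *SIAM J. Matrix Anal. Appl.* 17.
- M. Hardt, B. Recht and Y. Singer (2016). Train faster, generalize better: stability of stochastic gradient descent. *ICML.*
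- Y. Kobayashi (1975). Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups. *J. Math. Soc. Japan* 27.
- S. Lin, P. Ju, Y. Liang and N. Shroff (2023). Theory on forgetting and generalization of continual learning. *ICML.*
- D. Murari, T. Furuya and C.-B. Schönlieb (2026). Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560.
- Y. Nesterov (2018). *Lectures on Convex Optimization.* Springer.
- M. Schliserman and T. Koren (2026). Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469.
- L. N. Trefethen (2013). *Approximation Theory and Approximation Practice.* SIAM.
- G. Zheng et al. (2026). Fine-grained analysis of catastrophic forgetting in continual learning via algorithmic stability. arXiv:2610.31551.

---

# Supplementary Materials

## A Key Notation

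| Symbol | Meaning |
|---|---|
| $w_t(n)$ | Model after task $t$ with $n$ samples per task |
| $\eta$, $\Gamma$ | Normalized stepsize $\gamma L$; conflict $\sum_tf_t(0)$ |
| $C(n)$ | Total just-learned loss |
| $W(n,m)$ | 2-Wasserstein distance between final models |
| $F_T$, $G_T$ | Forgetting in parameter distance; expected forgetting in loss |
| $\mathcal E$, $\mathcal H$ | Energy ball; Hölder ball |

## B Proof of Lemma 1

Let $y$ be the result of $n$ steps on $f_t$ from $w_{t-1}(n+1)$, so that $y^+=w_t(n+1)$. Nonexpansiveness gives $\|y-w_t(n)\|\le\|w_{t-1}(n+1)-w_{t-1}(n)\|$. Apply (1) with $x=w_t(n)$:
$$\|w_t(n+1)-w_t(n)\|^2\le\|w_{t-1}(n+1)-w_{t-1}(n)\|^2+2\gamma\big(f_t(w_t(n))-f_t(w_t(n+1))\big).$$
Summing over $t$ proves (3).

Next apply (1) with $x=0$ to each step of task $t$. The loss does not increase during the task, so
$$\|w_t(n)\|^2\le\|w_{t-1}(n)\|^2+2\gamma n\big(f_t(0)-f_t(w_t(n))\big).$$
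Summing proves (4). ∎

## C Proof of Lemma 2

Let $\varphi_{t,k}(n)$ be the expected value of $f_t$ after $k$ steps of task $t$, for the learner with data amount $n$. Set
$$a_n=\frac{2\gamma}n\sum_t\sum_{k=0}^{n-1}\varphi_{t,k}(n).$$
Summing (2) with $x=0$ over all steps gives $(1-\eta)na_n\le1+2\gamma n\Gamma$. On a realizable stream, the last claim of Proposition 1 gives $na_n\le1$.

**Step 1: the coupling.** For each task, choose an $n$-element set $J\subset\{1,\dots,m\}$, independently of the samples. The larger learner processes $z_1,\dots,z_m$. The smaller learner processes only the samples indexed by $J$. Conditionally on all these sets, both learners have their correct laws.

A shared sample does not increase the distance between the learners. Consider $j\notin J$, and suppose that the smaller learner has taken $k$ steps of task $t$. The sample $z_j$ is independent of both current models. By (2), the conditional expected squared distance increases by at most
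$$2\gamma\big(\varphi_{t,k}(n)-(1-\eta)\varphi_{t,j-1}(m)\big).\tag{10}$$

**Step 2: the first bound.** Choose $J$ uniformly among the sets containing $m$. The unshared indices form $n$ exchangeable gaps, corresponding to $k=0,\dots,n-1$, each of mean size $(m-n)/n$. Dropping the negative term in (10) and summing gives $W(n,m)^2\le(m-n)a_n$.

**Step 3: the second bound.** Choose $J$ uniformly among all $n$-element sets. There are now $n+1$ exchangeable gaps, and each index is unshared with probability $(m-n)/m$. Hence
$$W(n,m)^2\le(m-n)\Big(\frac{2\gamma}{n+1}\sum_t\sum_{k=0}^n\varphi_{t,k}(n)-(1-\eta)a_m\Big).\tag{11}$$
Smoothness of $f_t$, unbiasedness of the sample gradient, and $\|\nabla\ell\|^2\le2L\ell$ give
$$\varphi_{t,k+1}(n)\le(1+\eta^2)\varphi_{t,k}(n).\tag{12}$$
Let $\bar\varphi$ be the mean of $\varphi_{t,0}(n),\dots,\varphi_{t,n-1}(n)$. By (12), $\varphi_{t,n}(n)\le\varphi_{t,k}(n)+n\eta^2\bar\varphi$ for every $k<n$. Averaging over $k$ gives $\varphi_{t,n}(n)\le(1+n\eta^2)\bar\varphi$. The mean over $k=0,\dots,n$ is therefore at most $(1+\eta^2)\bar\varphi$. Substituting this into (11) proves (5). ∎

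## D Proof of Lemma 3

**Step 1: a motion from $x_a$ to $y_a$.** For $s\in[0,\pi]$, put $\omega(s)=\frac14\sin s$ and
$$\bar p_a(s)=\Big(\frac{x_a+y_a}2+\cos s\,\frac{x_a-y_a}2,\ \ \sin s\,\frac{x_a-y_a}2\Big).$$
Expanding gives $\langle\bar p_a,\bar p_b\rangle=\frac{1+\cos s}2\langle x_a,x_b\rangle+\frac{1-\cos s}2\langle y_a,y_b\rangle$. Let $B(s)$ be any smooth matrix function satisfying
$$B_{ab}+B_{ba}=\tfrac d{ds}\langle\bar p_a,\bar p_b\rangle=2\omega\big(\langle y_a,y_b\rangle-\langle x_a,x_b\rangle\big).\tag{13}$$
Then $\Omega_{ba}:=B_{ab}-\langle\dot{\bar p}_a,\bar p_b\rangle$ is skew-symmetric. Let $\rho(s)=\frac\varepsilon3e^{-s}$ and solve $\dot Q=Q\Omega/\rho^2$ with $Q(0)=I$. The solution is orthogonal. With $e_a$ the standard basis vectors, define
$$p_a=(\bar p_a,\ \rho Qe_a),\qquad g_a=-\dot p_a/n_a.$$
The endpoints of $p_a$ lie within $\varepsilon/3$ of $x_a$ and $y_a$. Differentiating gives
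$$\langle\dot p_a,p_b\rangle=B_{ab}-\rho^2\mathbf 1_{a=b}.\tag{14}$$

**Step 2: convex functions with gradients $g_a$.** Let $\sigma_{ab}$ be the right side of (6) minus its left side. It is symmetric, nonnegative and zero on the diagonal. Choose
$$B_{ab}=\omega\big(\|y_a\|^2-\|x_a\|^2+n_a(c_a-c_b)+\sigma_{ab}/2\big).$$
This satisfies (13) by polarization. Put $\kappa=\rho(\pi)^2/\max_an_a$ and
$$\lambda_a(w)=\omega c_a+\kappa+\langle g_a,w-p_a\rangle,\qquad h_s=\max\{0,\max_a\lambda_a\}.$$
For $b\ne a$, equation (14) yields
$$\lambda_a(p_b)=\omega c_a+\kappa+\frac{B_{aa}-B_{ab}-\rho^2}{n_a}\le\omega c_b=\lambda_b(p_b)-\kappa.$$
Similarly, (7) yields
$$\lambda_a(0)=\omega c_a+\kappa+\frac{B_{aa}-\rho^2}{n_a}\le\omega c_*.$$
Thus $h_s(0)\le\omega(s)c_*$. Let $\Lambda>0$ bound all $\|g_a(s)\|$. Since also $\lambda_b(p_b)\ge\kappa$, we have $h_s=\lambda_b$ on the ball of radius $R=\kappa/(2\Lambda)$ about $p_b(s)$.

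**Step 3: smoothing.** Let $\nu=R/(4\Lambda)$ and take the Moreau envelope
$$\tilde h_s(w)=\min_u\big\{h_s(u)+\|w-u\|^2/(2\nu)\big\}.$$
It is convex and $1/\nu$-smooth, and $0\le\tilde h_s\le h_s$. It has a minimizer because the nonnegative polyhedral function $h_s$ has one. Moreover, $\nabla\tilde h_s(w)=g$ whenever $g\in\partial h_s(w-\nu g)$. Therefore $\nabla\tilde h_s=g_a(s)$ on the ball of radius $R/2$ about $p_a(s)$.

**Step 4: the stream.** Let $\delta=\pi/T$, $s_t=t\delta$ and $f_t=(\delta/\gamma)\tilde h_{s_{t-1}}$. For large $T$, these tasks are $L$-smooth and $n_a\delta\Lambda\le R/2$ for all $a$. Then $n_a$ steps on $f_t$ send $p_a(s_{t-1})$ to
$$p_a(s_{t-1})-n_a\delta g_a(s_{t-1})=p_a(s_t)+O(\delta^2).$$
By nonexpansiveness, the errors add without amplification. The learner started at $x_a$ ends within $2\varepsilon/3+O(\delta)$ of $y_a$, which is at most $\varepsilon$ for large $T$.

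Finally, $\omega$ is concave and vanishes at both endpoints, so the trapezoid rule gives
$$2\gamma\Gamma\le2c_*\delta\sum_t\omega(s_{t-1})\le2c_*\int_0^\pi\omega=c_*.\qquad∎$$

## E Proof of Theorem 1

Summing (3) from $n$ to $N-1$ bounds the tail energy of $w_T(\cdot)$ by $2\gamma C(n)$. Together with (4), this gives (8) for $w_T(\cdot)$. The inequality passes to limits.

Conversely, suppose that $v$ satisfies (8). Apply Lemma 3 with one learner for each $n\le N$, taking $n$ steps per task, and with
$$x_n=w_0,\quad y_n=v(n),\quad c_n=\sum_{m=n}^{N-1}\|v(m+1)-v(m)\|^2,\quad c_*=2\gamma\Gamma_0.$$
Condition (6) is the Cauchy–Schwarz inequality, and (7) is (8). ∎

## F Proof of Theorem 2

**Necessity.** The means $\bar w_t(n)=\mathbb Ew_t(n)$ satisfy $\bar w_t(n)=M_t^n\bar w_{t-1}(n)$, where $M_t=I-\gamma\mathbb E_{\mathcal D_t}H_z$. For $0\prec M\preceq I$,
$$\frac{\langle x_n,x_m\rangle-\langle M^nx_n,M^mx_m\rangle}{n+m}=\int_0^1\big\langle M^{ns}x_n,(-\log M)M^{ms}x_m\big\rangle\,ds.$$
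The right side is a positive semidefinite matrix in $(n,m)$. By continuity, the left side is positive semidefinite for singular $M$ too. Take $M=M_t$ and $x_n=\bar w_{t-1}(n)$, sum over $t$, and pass to limits.

**Sufficiency.** Use Step 1 of Appendix D with $x_n=w_0$, $y_n=v(n)$, $n$ steps per task, and $B_{nm}=-2\omega nP_{nm}$. This choice satisfies (13). By (14),
$$S:=[\langle g_n,p_m\rangle]_{n,m}=2\omega P+\operatorname{diag}(\rho^2/n)\succ0.$$
Let $V$ have columns $g_n$, and put $H(s)=VS^{-1}V^\top\succeq0$. This matrix is continuous in $s$ and satisfies $Hp_n=g_n$.

The tasks $f_t(w)=\frac\delta{2\gamma}w^\top H(s_{t-1})w$ are $L$-smooth for large $T$, and
$$(I-\delta H(s_{t-1}))^np_n(s_{t-1})=p_n(s_t)+O(\delta^2).$$
The errors add as in Step 4 of Appendix D. ∎

## G Proof of Theorem 3

### G.1 The outer inclusion

On a realizable stream, Lemma 2 shows that $v(n)=\mathbb Ew_T(n)$ satisfies, for all $1\le n<m$,
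$$\|v(n)\|\le1,\qquad\|v(n)-v(m)\|^2\le(m-n)\Big(a_n-a_m+\frac{2\eta}n\Big),\qquad0\le a_n\le\frac1n.\tag{15}$$
We decompose any sequence satisfying (15).

**Step 1: a partition.** Put $b_n=a_n+6\eta/n\le7/n$. The distance bound in (15) remains true with $b$ in place of $a$. Its right side is nonnegative in both versions, so
$$b_m\le b_n+2\eta/n\quad(m>n),\qquad b_{2n}\le b_n-\eta/n.$$
Set $k_0=1$, and let $k_{j+1}$ be the first $m>k_j$ with $b_m\le b_{k_j}-\eta/k_j$. Then $k_{j+1}\le2k_j$.

On $I_j=\{k_j,\dots,k_{j+1}-1\}$ we have $-\eta/k_j\le b_n-b_{k_j}\le2\eta/k_j$. Hence
$$\|v(n)-v(m)\|^2\le5\eta(m-n)/k_j\qquad(n<m\text{ in }I_j).\tag{16}$$

**Step 2: the finite-energy part.** Let $v_1$ be affine on each $I_j$ and equal to $v$ at both endpoints of $I_j$. Then $\|v_1(n)\|\le1$. By (16), its squared increments inside $I_j$ sum to at most $5\eta/k_j$. The squared increment from $k_{j+1}-1$ to $k_{j+1}$ is at most $b_{k_j}-b_{k_{j+1}}+4\eta/k_j$.

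Together these are at most $10(b_{k_j}-b_{k_{j+1}})$. For $n\in I_j$, the tail energy is therefore at most $10b_{k_j}\le140/n$. Thus $\|v_1\|_{\mathcal E}^2\le141$.

**Step 3: the Hölder part.** The remainder $u=v-v_1$ vanishes at both endpoints of every $I_j$. Since $v_1$ also satisfies (16), for $n<m$ in $I_j$ we have
$$\|u(n)-u(m)\|^2\le20\eta(m-n)/k_j\le40\eta(1-n/m).$$
If $n<m$ lie in different intervals, compare $n$ with the right endpoint of its interval and $m$ with the left endpoint of its interval. Both $\|u(n)\|^2$ and $\|u(m)\|^2$ are then at most $40\eta(1-n/m)$. The same holds for $n=0$. Hence $\|u\|_{\mathcal H}^2\le160\eta$.

This proves $v\in13(\mathcal E+\sqrt\eta\mathcal H)$. Orthogonal projection onto $\mathbb R^k$ preserves both balls, and their sum is compact. The inclusion therefore passes to attainable curves.

### G.2 The inner inclusion

Let $v=\frac1{32}(v_1+\sqrt\eta v_2)$ with $v_1\in\mathcal E$ and $v_2\in\mathcal H$. We concatenate three realizable streams. Each ignores the coordinates on which it is not defined.

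**Phase 1: preparing the coordinates.** Add one block of $M$ coordinates for each $j=0,\dots,\lfloor\log_2N\rfloor$. Put
$$\psi(s)=\max\{0,1-\operatorname{dist}(s,[0,2])\},\qquad\psi_j(n)=\psi(\log_2n-j).$$
Let $x(n)$ equal $v_1(n)/2$ on the original coordinates, and let every entry of its block $j$ equal $\psi_j(n)/(4\sqrt M)$.

The map $s\mapsto(\psi(s-j))_j$ has squared norm at most $3$ and is $\sqrt2$-Lipschitz. Using $\ln^2(1+1/m)\le1/(m(m+1))$, we get
$$\|x\|_{\mathcal E}^2\le\tfrac14+\tfrac1{16}\big(3+2/\ln^22\big)<1.$$
By Theorem 1, a noiseless stream brings each learner $n$ arbitrarily close to $x(n)$. For now, suppose that it arrives exactly there.

**Phase 2: separating the learners.** Let $\theta=1-\eta$. For each block $j$, present $J_j=\lceil M2^{-j}/(1-\theta^2)\rceil$ tasks with sample loss $\frac L2w_{j,i}^2$, where $i$ is uniform in $\{1,\dots,M\}$. Each sample multiplies one coordinate by $\theta$.

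Let $h_i$ count the hits on coordinate $i$ of block $j$, and put $Z_j(n)=\frac1M\sum_i\theta^{2h_i}$, with $0^0=1$. Then
$$\mathbb EZ_j(n)=\Big(1-\frac{1-\theta^2}M\Big)^{nJ_j}\longrightarrow e^{-n2^{-j}}\qquad(M\to\infty).$$
Changing one sample changes $Z_j(n)$ by at most $1/M$. By the Efron–Stein inequality, its variance is at most $nJ_j/M^2\to0$.

Call an outcome *typical for $n$* if $|Z_j(n)-e^{-n2^{-j}}|\le\xi$ for all $j$, where $\xi>0$ is small in terms of $N$. There are finitely many outcomes, and the typical ones have probability tending to $1$.

Let $X$ and $X'$ be the models produced by outcomes typical for $n$ and $m$, where $n<m$. Put $j=\lfloor\log_2n\rfloor$, $s=n2^{-j}\in[1,2)$ and $s'=m2^{-j}$. Note that $\psi_j(n)=1$. We bound the squared distance within block $j$.

*Case $m\le2n$.* Here $\psi_j(m)=1$. Any two numbers $\alpha>\beta$ in $\{1,\theta,\theta^2,\dots\}$ satisfy $\beta\le\theta\alpha$, so
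$$(\alpha-\beta)^2\ge\frac{1-\theta}{1+\theta}(\alpha^2-\beta^2)\ge\frac\eta2(\alpha^2-\beta^2).$$
The squared distance is therefore at least $\frac\eta{32}|Z_j(n)-Z_j(m)|$. Since $s'\in[1,4]$,
$$e^{-s}-e^{-s'}\ge(s'-s)e^{-s'}\ge4e^{-4}\,\frac{m-n}m.$$
As $4e^{-4}/32>1/500$, the squared distance is at least $\frac\eta{500}\frac{m-n}m$ for small $\xi$.

*Case $m>2n$.* Up to an error that vanishes with $\xi$, the norms of the two blocks differ by at least $\frac14(e^{-s/2}-e^{-s})>0.23/4$. The squared distance exceeds $1/500$ for small $\xi$.

In addition, for every $n\le N$, block $\lfloor\log_2n\rfloor$ of $X$ has squared norm at least $(e^{-2}-\xi)/16>1/500$. Including the original coordinates, we obtain
$$\|X-X'\|^2\ge\tfrac14\|v_1(n)-v_1(m)\|^2+\frac\eta{500}\frac{m-n}m\ge\|v(n)-v(m)\|^2,$$
$$\|X\|^2\ge\tfrac14\|v_1(n)\|^2+\tfrac1{500}\ge\|v(n)\|^2.$$
The last inequality in each line uses $2/32^2<1/500$.

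**Phase 3: converting the separation.** Apply Lemma 3 to all pairs $a=(n,X)$ with $X$ typical for $n$. Take $n_a=n$, $x_a=X$, $y_a=v(n)$ and $c_a=c_*=0$. The two preceding displays give (6) and (7); for equal data amounts, (6) is trivial. The resulting stream sends every typical outcome arbitrarily close to its target.

The error from Phase 1 is not amplified, by nonexpansiveness under identical samples. Atypical outcomes have arbitrarily small probability and stay in the unit ball. Hence $\mathbb E\|w_T(n)-v(n)\|^2$ can be made arbitrarily small for all $n\le N$. ∎

## H Proof of Corollary 1

**Necessity.** The function $\bar f=\frac1{T-1}\sum_{i<T}f_i$ satisfies $\|\nabla\bar f\|^2\le2L\bar f$ and $\bar f(0)=0$. So $\sqrt{2\bar f/L}$ is 1-Lipschitz and vanishes at the origin. It follows that $r_T(n)=\big(\frac2L\mathbb E\bar f(w_T(n))\big)^{1/2}$ obeys
$$r_T(n)^2\le\mathbb E\|w_T(n)\|^2,\qquad|r_T(n)-r_T(m)|\le W(n,m).$$
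In the noiseless case, $r_T\in\mathcal E$ by Theorem 1. In general, $r_T$ satisfies (15), so Appendix G.1 applies.

By (12), $\sum_t\mathbb Ef_t(w_t(n))\le na_n/\gamma\le1/\gamma$. Therefore $|G_T-\frac L2r_T^2|\le1/(\gamma(T-1))$, and we may let $T\to\infty$.

**Sufficiency.** Take a unit vector $e\perp w_0$, and approximate $v(n)=r(n)e$ in mean square by Theorem 1 or 3. Before this stream, place $T'$ copies of the noiseless task $\frac L2\langle e,w\rangle^2$. These tasks leave $w_0$ fixed, and their selected minimizer is $w_0$. As $T'\to\infty$, they dominate both forgetting averages. Letting the approximation error then tend to zero gives
$$G_T(n)\to\tfrac L2r(n)^2,\qquad\mathbb EF_T(n)\to\|r(n)e-w_0\|^2=1+r(n)^2.\tag{17}$$
∎

The added tasks are least squares. So (17) also holds within noiseless least-squares streams whenever $r$ satisfies (9).

## I Proof of Theorem 4

Write $F(n)=\mathbb EF_T(n)$.

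### I.1 Convex tasks

**Upper bounds.** All iterates lie in the unit ball, where $w\mapsto\|w-w_i^*\|^2$ is 4-Lipschitz. Let $W_t$ be the distance $W$ for the first $t$ tasks. Then $|F(n)-F(m)|$ is at most $8$ times a fixed convex combination of the $W_t(n,m)$. Lemma 2 and Jensen's inequality give
$$|F(n)-F(m)|^2\le64(m-n)\big(\bar a_n-\bar a_m+2\eta/n\big),\qquad0\le\bar a_n\le1/n.$$
For noiseless streams, Lemma 1 and Cauchy–Schwarz give the same bound without the term $2\eta/n$, using $2\gamma C(n)$ in place of $a_n$.

If there are $K$ swings in $[N,2N]$, Cauchy–Schwarz and telescoping yield
$$(K\varepsilon)^2\le N\sum_{j=1}^K\frac{|F(n_j)-F(n_{j-1})|^2}{n_j-n_{j-1}}\le64(1+2\eta K).$$
Thus $K\le8/\varepsilon+128\eta/\varepsilon^2$, and $K\le8/\varepsilon$ in the noiseless case.

**Lower bounds.** Let $N$ be any multiple of $K$. Define $u$ on $\{1,\dots,2N\}$ to equal $1$ up to $N$, and then to move linearly between $1$ and $-1$ in $K$ legs of length $N/K$. Its slope is at most $2K/N$, so
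$$\|u\|_{\mathcal E}^2\le1+4K^2,\qquad\|u\|_{\mathcal H}^2\le8K.$$
Put $r=\frac1{64}+32\varepsilon u$. Then $1+r^2$ has $K$ swings of size $2\varepsilon$.

For a small absolute constant $c$, we have $r\in\mathcal E$ if $K\le c/\varepsilon$. We have $r\in\frac1{32}(\mathcal E+\sqrt\eta\mathcal H)$ if $K\le c\eta/\varepsilon^2$. Equation (17) gives both lower bounds, and the larger of the two is at least half their sum.

### I.2 Least squares

**Lower bound.** Let $\beta=\pi K/\ln2$ and
$$r(\zeta)=\tfrac12+2\varepsilon\cos\big(\beta\log(\zeta/N)\big).$$
On $\operatorname{Re}\zeta>0$, its modulus is at most $\frac12+2\varepsilon e^{\pi\beta/2}$. This is at most $1$ when $K\le c\log(1/\varepsilon)$, and then $r$ satisfies (9) by Pick's theorem.

At the points $N2^{j/K}$, $0\le j\le K$, the function $r^2$ has alternating increments of size $4\varepsilon$. For large $N$, rounding these points to integers leaves increments of size at least $2\varepsilon$. Now apply (17).

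**Upper bound, Step 1: analytic extension.** Put $X_t(n)=\mathbb E[w_t(n)w_t(n)^\top]$. Then
$$F=\frac1{T-1}\sum_{i<T}\big(\operatorname{tr}X_T-\operatorname{tr}X_i-2(\bar w_T-\bar w_i)^\top w_i^*\big).$$
We show that $F$ extends holomorphically to the sector $\operatorname{Re}\zeta>|\zeta|/2$, with $|F|\le6$.

The means extend as $\bar w_t(\zeta)=M_t^\zeta\cdots M_1^\zeta w_0$, where $0^\zeta=0$, and have norm at most $1$. It remains to extend $X_t$ with trace norm $\|X_t\|_1\le1$. In the noiseless case, take $X_t=\bar w_t\bar w_t^\top$.

In the noisy case, fix a task, and let $A=\gamma H_z$ and $\bar A=\mathbb EA$. One step applies $I-\mathcal L$ to the second moment, where
$$\mathcal LX=\mathbb E[AX+XA-AXA].$$
On complex matrices with the trace norm, $\|\mathcal L\|\le3\eta<1$. Hence $(I-\mathcal L)^n=e^{-n\mathcal G}$ with $\mathcal G=\sum_{k\ge1}\mathcal L^k/k$. It suffices to show that $e^{-\zeta\mathcal G}$ is a contraction in the sector.

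Expand $\mathcal L^kX$ into $3^k$ signed terms $\mathbb E[UXV]$. Here $U$ and $V$ are products of $p$ and $q$ copies of $A$, with $p+q\ge k$. The terms with $p=0$ or $q=0$ contribute $DX+XD$ to $\mathcal GX$, where $D=\sum_k\bar A^k/k\succeq\bar A$.

Take $X=xy^*$ with complex unit vectors $x,y$, and put $\sigma=x^*\bar Ax+y^*\bar Ay$. For $p\ge1$, the bounds $\|A\|\le\eta$ and $A^2\preceq\eta A$ give $\mathbb E\|Ux\|^2\le\eta^{2p-1}x^*\bar Ax$. The analogous bound holds for $V^*y$. By Cauchy–Schwarz, each term with $p,q\ge1$ has trace norm at most $\eta^{p+q-1}\sigma/2$.

For $k=1$ there is just one such term, with $p=q=1$. Since $\eta\le1/10$, the total contribution of these terms to $\mathcal GX$ has trace norm at most
$$\frac\sigma2\Big(\eta+\sum_{k\ge2}\frac{3^k}k\eta^{k-1}\Big)\le\frac\sigma2.$$
Therefore, uniformly in $x,y$ as $h\downarrow0$,
$$\begin{aligned}\|(I-h\zeta\mathcal G)(xy^*)\|_1&\le\|(I-h\zeta D)x\|\,\|(I-h\bar\zeta D)y\|+h|\zeta|\sigma/2+O(h^2)\\&\le1-h\sigma\big(\operatorname{Re}\zeta-|\zeta|/2\big)+O(h^2).\end{aligned}$$
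The singular value decomposition gives $\|I-h\zeta\mathcal G\|\le1+O(h^2)$. Taking $h=1/j$, raising to the power $j$, and letting $j\to\infty$ proves $\|e^{-\zeta\mathcal G}\|\le1$.

**Upper bound, Step 2: polynomial approximation.** We use Bernstein's theorem (Trefethen, 2013, Theorem 8.2). If a function is holomorphic and bounded by $b$ inside the ellipse with foci $\pm1$ and semiaxis sum $\varrho>1$, then its degree-$k$ Chebyshev truncation has error at most $2b\varrho^{-k}/(\varrho-1)$ on $[-1,1]$.

After rescaling to $[N,2N]$, the ellipse with $\varrho=2$ has center $3N/2$ and semiaxes $5N/8$ and $3N/8$. It lies in our sector. So a real polynomial of degree at most $k$ approximates $F$ within $12\cdot2^{-k}$.

Choose $k=\lfloor\log_2(24/\varepsilon)\rfloor+1$. The error is then below $\varepsilon/2$, so the polynomial has $K$ nonzero alternating increments whenever $F$ has $K$ swings. Its derivative changes sign at least $K-1$ times, and hence $K\le k$. ∎

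## J Limitations

The converse results are approximation statements. They use long streams, high dimension and specially designed losses, and we do not claim that typical benchmarks approach the extremes. Theorem 1 and Lemmas 1–3 allow conflicting tasks, whereas Theorems 2–4 and Corollary 1 assume a common zero-loss model. The constants in Theorem 3 are not optimized, and we have not determined $\mathcal S$ exactly. The swing count for noisy least squares is proved only for $\gamma L\le1/10$. Finally, the analysis uses one constant stepsize for all data amounts and does not cover momentum or replay.
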